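# Risk Averse Total Cost Planning under Random Rigid Motions in Time Polylogarithmic in the Mission Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a polynomial-time approximation scheme for risk averse control of total cost Markov Decision Processes (MDPs) whose state includes a point of $\mathbb R^k$ moved by random isometries, with $k$ fixed. The model covers a rigid robot with noisy steering among obstacles, together with resources that are spent and replenished. The computed policy respects all state constraints. For positive costs, its average value at risk (AVaR) is at most $1+\varepsilon$ times that of any policy respecting the constraints with clearance $r$. A similar guarantee holds for the probability of missing a deadline, and the deadline is not relaxed. The running time is polynomial in the input length, in $1/\varepsilon$, and in the ratio of the workspace radius to $r$. The mission length enters only through its logarithm, and no stability, mixing or density assumption is needed. The method leaves the dynamics unrounded and imposes flow conservation only after Gaussian smoothing. We also show that the clearance, the fixed dimension and the absence of expansion are each necessary unless P = NP.

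## I. Introduction

A robot that performs a mission once is poorly served by a policy that is good only on average. The shortest route may pass close to an obstacle, and the fastest one may drain the battery. Planning should therefore control the upper tail of the cost accumulated until the mission ends.

Carpin, Chow and Pavone [1] posed this problem for finite transient MDPs, with AVaR as the objective. They impose a timeout, append the rounded running cost to the state, and optimize over occupancy measures. Rounding errors add up, so their grid step is inversely proportional to the timeout, which can be exponential in the size of the model. Their opening example is a robot near obstacles, but their algorithm starts from a finite graph, and they leave constrained problems for future work.

These issues lead to one question: how finely must an accumulated quantity be discretized? Pose, battery charge and running cost all retain an error forever once it is made. It is natural to expect that longer missions need polynomially finer grids. We show that logarithmically finer grids suffice, even in several dimensions and for motions that do not commute. There are three contributions.

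- We construct a linear program that captures the achievable expected costs, up to clearance, for missions of expected length $H$. Its number of grid points per axis grows like $\log H$. Rounding the dynamics requires $\Omega(\sqrt H)$.
- We use this program to approximately minimize any nondecreasing penalty of the total cost, for costs of either sign. This gives polynomial-time schemes for AVaR and for the whole trade-off between deadline and failure probability.
- We apply the result to rigid robots with resources, and prove that its main restrictions cannot be removed.

Section II reviews earlier work and Section III fixes notation. Section IV states the problem. Section V develops the linear program, and Section VI gives the algorithm and the main theorem. Section VII contains examples and hardness results, and Section VIII concludes.

## II. Related Work

State augmentation for AVaR is due to Bäuerle and Ott [3], and its occupancy measure form to Haskell and Jain [4]. For finite total cost MDPs, Meggendorfer [5] improved on [1] with exact algorithms that take exponential time. Haase and Kiefer [6] proved that exact threshold questions for the probability of meeting a budget are PSPACE-hard, and EXP-complete for Boolean combinations of bounds. Brázdil et al. [7] approximate termination probabilities for one signed counter in exponential time. Recent methods for discounted AVaR [8] and for chance constraints [9] also round a budget variable.

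For continuous states, the standard tool is an approximating Markov chain on a grid [10]. The classical quantitative guarantees assume regular transition densities and depend polynomially on the horizon [11], [12]. Approximate linear programming instead tests the flow equations against a finite family of functions [13], [14], such as polynomials [15] or Gaussians [16]. Our program is of this second kind. What we add is a way to turn its solutions into policies, with a guarantee that costs only a logarithm of the horizon. We know of no published algorithm with this dependence for stochastic planning among obstacles, even for planar translations.

Several ingredients are borrowed. Smoothing an equation while perturbing its data follows Krylov's method of shaking the coefficients [17]. Lemma 1 is a standard discrete Gaussian estimate of the kind used in lattice cryptography [18]. Identity (6) is the formula for the maximum mean discrepancy [19]. Storing a monotone function by its crossings of geometric levels is the device of Halman et al. [20]. Comparison with solutions of positive clearance is customary in motion planning [21].

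## III. Preliminaries

### A. Risk

For an integrable random variable $C$ and $\tau\in(0,1)$, let $\mathrm{VaR}_\tau(C)=\inf\{s:\Pr[C\le s]\ge\tau\}$. By [2],

$$\mathrm{AVaR}_\tau(C)=\min_{s\in\mathbb R}\Big\{s+\frac{\mathbb E(C-s)^+}{1-\tau}\Big\},\tag{1}$$

and the minimum is attained at $s=\mathrm{VaR}_\tau(C)$.

### B. Total cost MDPs with a position

The state is a pair $(x,p)$. The *mode* $x$ lies in a set $X$ of $n$ elements, one of which, $x_M$, is absorbing. The *position* $p$ lies in $\mathbb R^k$, where $k\ge1$ is fixed throughout. The initial state is $(x_0,p_0)$, with $x_0\ne x_M$.

Let $\mathcal K$ be the finite set of pairs $(x,u)$ consisting of a mode $x\ne x_M$ and one of its actions. Each pair has an integer cost $c(x,u)$, of either sign, and a finite list of outcomes $(x',F)$ with positive probabilities $\Pr(x',F\mid x,u)$. Here $F(p)=Op+v$ with $O$ orthogonal, and the outcome leads to the state $(x',F(p))$. All data are rational and written in binary. Put $\overline K=\max(1,\max|c|)$.

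A policy may use private randomness and all past actions and outcomes. We write $t^*$ for the absorption time and $C=\sum_{t<t^*}c(x_t,u_t)$ for the total cost.

State constraints are described by *margins* $d_{x,u}(p)$, such as the distance to the nearest obstacle. A policy is *admissible* if it applies $u$ at $(x,p)$ only when $d_{x,u}(p)>0$. It is *$r$-clear* if it does so only when $d_{x,u}(p)\ge r$. Every mode other than $x_M$ has an *abort* action, with margin $+\infty$ and the single outcome $(x_M,\mathrm{id})$. Its cost is the price of a failed mission.

Vectors carry the Euclidean norm $|\cdot|$. Signed measures carry the total variation norm $\|\cdot\|$, which is the $L^1$ norm for densities. The norm of a family of measures is the sum of their norms.

## IV. Problem Formulation

The first assumption is the reachability condition of [1], applied to the modes.

**Assumption 1 (Reachability).** For every choice of one action per mode, $x_M$ is reachable from every mode in the resulting Markov chain.

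Start with $X_0=\{x_M\}$, and obtain $X_{i+1}$ from $X_i$ by adding each mode all of whose actions have an outcome in $X_i$. If these sets stopped growing short of $X$, every remaining mode would have an action avoiding them, contrary to the assumption. Hence every policy is absorbed within $n$ steps with probability at least $\gamma$, the $n$th power of the least outcome probability. So $H=\lceil n/\gamma\rceil+1$ satisfies

$$\mathbb E\,t^*+1\le H\quad\text{from every state and under every policy.}\tag{2}$$

The number $H$ may be exponentially large, but $\log H$ is polynomial in the input length. Any integer satisfying (2) can be used below.

Assumption 1 can always be enforced by *adding breakdowns* at a rate $\chi$. Give each nonabsorbing mode a twin that has only its abort action, and redirect each outcome to the twin with probability $\chi$. Policies of the new model can be run in the old one by simulating the breakdowns. A policy of expected duration at most $H_0$ meets a breakdown with probability at most $\chi H_0$. The input grows only polynomially in $\log(1/\chi)$.

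**Assumption 2 (Bounded workspace).** There is a number $R$ with $|p_0|\le R$ and with $|v|\le R$ for all outcomes. The margins of actions other than abort are 1-Lipschitz, nonpositive for $|p|>R$, and computable to any given number of bits in polynomial time.

Admissible policies therefore never leave the ball $\mathcal P=\{p:|p|\le2R\}$.

A *penalty* is a nondecreasing function $f:\mathbb Z\to[0,1]\cap\mathbb Q$ that is computable in polynomial time and constant on $(-\infty,-B]$ and on $[B,\infty)$. The positive integer $B$ is given in binary. We extend $f$ to real arguments by $f(y)=f(\lfloor y\rfloor)$. For a given clearance $r\in(0,R]$, define

$$V(x,p,y)=\inf\{\mathbb E^\pi f(y+C):\ \pi\text{ is }r\text{-clear from }(x,p)\}.$$

This function is nondecreasing in $y$, and $V(x_M,p,y)=f(y)$.

> **Risk averse total cost planning.** Given the model, $f$, $r$, and $\varepsilon,\delta\in(0,1]$, compute a step function $\hat V$ and admissible policies $\pi_y$ such that, for every integer $y$,
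> $$\mathbb E^{\pi_y}f(y+C)\ \le\ \hat V(y)\ \le\ (1+\varepsilon)V(x_0,p_0,y)+\delta.\tag{3}$$

Running times refer to computing $\hat V$ and a finite rational description of the policies on a Turing machine. Executing one step of a policy takes polynomially many real operations, including exponentials and random draws.

## V. Approximation Strategy

We first show why rounding is inadequate. We then prove an estimate for Gaussians and use it to build a surrogate problem.

### A. The cost of rounding

Let $k=1$, and consider a grid of step $\zeta\le R/2$ with $M$ points in $(-R,R)$. A mission starts at $0$ and repeats the translations $\zeta/2,\ \zeta/2,\ -\zeta$, each with margin $R-|p|$. After each cycle it ends successfully with probability $1/H_0$. It succeeds almost surely, with clearance $R/2$.

**Proposition 1 (Rounding needs a fine grid).** Replace the translations $\zeta/2$ by independent copies of any random integer multiple of $\zeta$. The rounded mission succeeds with probability at most $4M^2/H_0$.

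*Proof.* In grid units, one cycle moves the position by $\xi=\xi_1+\xi_2-1$, where $\xi_1,\xi_2$ are i.i.d. integers. Thus $\xi$ is odd, and hence nonzero, with probability at least $1/2$. Let $e(i)$ be the expected number of cycles this walk needs to leave the $M$ points from $i$, with $e=0$ outside them. On these points $e(i)-\mathbb E\,e(i+\xi)=1$, so

$$M\max e\ \ge\ \sum_i e(i)=\tfrac12\,\mathbb E\sum_i\big(e(i+\xi)-e(i)\big)^2\ \ge\ \frac{(\max e)^2}{4M}.$$

For the last step, fix $\xi\ne0$ and apply Cauchy–Schwarz along the progression of step $\xi$ from a maximizer. This progression exits within $M$ steps. Hence $\max e\le4M^2$. Each cycle ends in success with probability at most $1/H_0$. ∎

This covers the floor rule of [1], nearest-point rounding and linear interpolation.

### B. Gaussians on a grid

We work in $\mathbb R^\ell$, where $\ell$ will be $k$ or $k+1$. Fix an integer $m\ge\ell+1$ and put $\theta=4^{\ell+1}2^{-m^2}\le1$. The *nodes* are the points of $m^{-1}\mathbb Z^\ell$. Let $\mathcal N(z)$ be the nonempty set of nodes within distance $m$ of $z$. Define the densities

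$$\varphi(z)=e^{-\pi|z|^2},\qquad \psi(z)=(\varphi*\varphi)(z)=2^{-\ell/2}e^{-\pi|z|^2/2},$$

and let $\bar\varphi$ be $\varphi$ conditioned on $|z|\le m$.

**Lemma 1 (Gaussian quadrature).** We have $\|\varphi-\bar\varphi\|\le\theta$. For every $z$ there is a probability measure $\omega_z$ on $\mathcal N(z)$ with $\|\varphi*\omega_z-\psi(\cdot-z)\|\le\theta$.

*Proof.* Put $e_0=e^{-\pi m^2/2}\le2^{-m^2}$. For $|z|>m$ we have $\varphi(z)\le e_0e^{-\pi|z|^2/2}$. Therefore $\|\varphi-\bar\varphi\|\le2\cdot2^{\ell/2}e_0\le\theta$.

Give each node $q$ the mass $\alpha(q)=m^{-\ell}\varphi(q-z)$. Completing the square gives

$$(\varphi*\alpha)(z')=e^{-\pi|z'-z|^2/2}\;m^{-\ell}\sum_q e^{-2\pi|q-(z+z')/2|^2}.$$

By Poisson summation, for every real $t$,

$$\frac1m\sum_{q\in\mathbb Z/m}e^{-2\pi(q-t)^2}=\frac1{\sqrt2}\Big(1+2\sum_{j\ge1}e^{-\pi j^2m^2/2}\cos(2\pi jmt)\Big).$$

The bracket differs from $1$ by at most $3e_0$. Taking the product over coordinates,

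$$\|\varphi*\alpha-\psi(\cdot-z)\|\le(1+3e_0)^\ell-1\le4^\ell e_0.$$

The mass of $\alpha$ outside $\mathcal N(z)$ is at most $e_0m^{-\ell}\sum_qe^{-\pi|q-z|^2/2}\le e_0(\sqrt2+1)^\ell$. After deleting it, the error is at most $2\cdot4^\ell e_0$. The remaining mass then differs from $1$ by at most this amount, so normalizing gives $\omega_z$ with error at most $4^{\ell+1}e_0$. ∎

### C. Surrogate problem and approximation bounds

Consider a system as in Section III with positions in $\mathbb R^\ell$, at most $n$ nonabsorbing modes, and initial mode $x^\circ$. Suppose that its expected duration is at most $H$ from every state under every policy. Costs and margins play no role for now.

For a family of measures $\mu=(\mu_{x,u})$ and a measure $\beta$, define the *imbalance* at a nonabsorbing mode $x'$ by

$$D_{x'}(\mu,\beta)=\sum_u\mu_{x',u}-\mathbf 1[x'=x^\circ]\,\beta-\sum_{x,u,F}\Pr(x',F\mid x,u)\,F_\#\mu_{x,u},$$

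where $F_\#$ denotes the image measure. The operator $D$ is linear. It vanishes when $\mu$ is the occupancy measure of a policy started from $\beta$. Since isometries commute with convolution by any radial density $\kappa$,

$$\|D(\mu,\beta)\|\le2\|\mu\|+\|\beta\|,\qquad \kappa*D(\mu,\beta)=D(\kappa*\mu,\kappa*\beta).\tag{4}$$

Let $\Gamma_0$ and $\Gamma(x,u)$ be finite sets of nodes. Let $Z$ consist of all these nodes and their images under the maps $F$. For $z,z'\in Z$, choose a rational number $\hat\psi(z,z')$ within $\theta$ of $\psi(z-z')$.

The *surrogate polytope* consists of the nonnegative measures $\rho_{x,u}$ on $\Gamma(x,u)$ and $\beta$ on $\Gamma_0$ that satisfy

$$\|\beta\|=1,\qquad\|\rho\|\le H,\qquad\Big|\sum_{z'\in Z}\hat\psi(z,z')\,D_x(\rho,\beta)(\{z'\})\Big|\le6H\theta\tag{5}$$

for every nonabsorbing $x$ and every $z\in Z$. By (4), $\|D(\rho,\beta)\|\le3H$. So the sum in (5) is within $3H\theta$ of $(\psi*D_x(\rho,\beta))(z)$.

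Each point of the polytope defines a *tracking policy*:

1. Draw a *virtual position* $\tilde z$ from the density $\bar\varphi*\beta$.
2. In mode $x$, choose $u$ with probability proportional to $(\bar\varphi*\rho_{x,u})(\tilde z)$. If all these weights vanish, the policy *jams* and aborts.
3. On outcome $(x',F)$, replace $\tilde z$ by $F(\tilde z)$ and return to step 2.

The virtual position starts within distance $m$ of $\Gamma_0$. Apart from a jam, $u$ is chosen only when it is within distance $m$ of $\Gamma(x,u)$. The true and virtual positions undergo the same isometries, so the distance between them never changes.

For $g:\mathcal K\to[0,1]$, write $\langle g,\rho\rangle=\sum_{x,u}g(x,u)\|\rho_{x,u}\|$.

**Theorem 1 (Approximation bounds).**

(a) Suppose a policy starts at $z_0$ with $\mathcal N(z_0)\subseteq\Gamma_0$, and applies $u$ at $(x,z)$ only when $\mathcal N(z)\subseteq\Gamma(x,u)$. Then some point of the polytope satisfies $\langle g,\rho\rangle=\mathbb E\sum_tg(x_t,u_t)$ for all $g$.

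(b) Take any point of the polytope and any $g$. Charge its tracking policy $g(x,u)$ for each ordinary step and $1$ for a jam. The expected total charge differs from $\langle g,\rho\rangle$ by at most

$$\Delta=9nH^2\sqrt{\theta\,|Z|\,(2m)^\ell}.$$

*Proof.* (a) Let $\mu$ be the occupancy measure of the policy, and let $\beta_0$ be the unit mass at $z_0$. The measure $\mu$ is concentrated on a countable set, and $\|\mu\|\le H$. Put

$$\rho_{x,u}=\sum_z\mu_{x,u}(\{z\})\,\omega_z,\qquad\beta=\omega_{z_0}.$$

These measures have the required supports, and $\|\rho_{x,u}\|=\|\mu_{x,u}\|$. Since $D(\mu,\beta_0)=0$, (4) gives

$$\varphi*D(\rho,\beta)=D(\varphi*\rho-\psi*\mu,\ \varphi*\beta-\psi*\beta_0).$$

By Lemma 1 and (4), the right side has norm at most $3H\theta$. Convolving again with $\varphi\le1$ shows that $|\psi*D_x(\rho,\beta)|\le3H\theta$ everywhere. Thus (5) holds.

(b) Fix $x$ and put $\nu=D_x(\rho,\beta)$. This measure is supported on $Z$, where (5) gives $|\psi*\nu|\le9H\theta$. Hence

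$$\int(\varphi*\nu)^2=\sum_{z\in Z}\nu(\{z\})\,(\psi*\nu)(z)\le27H^2\theta.\tag{6}$$

The support of $\bar\varphi*\nu$ has volume at most $|Z|(2m)^\ell$. Lemma 1 and Cauchy–Schwarz on that support yield

$$\|\bar\varphi*\nu\|\le3H\theta+H\sqrt{27\,\theta\,|Z|(2m)^\ell}\le\frac{\Delta}{nH}.\tag{7}$$

Let $J(x,z)$ be the expected remaining charge from mode $x$ and virtual position $z$. It lies in $[0,H]$ and is zero at the absorbing mode. With $\tilde\mu=\bar\varphi*\rho$, the definition of the policy gives

$$\sum_u\tilde\mu_{x,u}(z)\,J(x,z)=\sum_u\tilde\mu_{x,u}(z)\Big[g(x,u)+\sum_{x',F}\Pr(x',F\mid x,u)\,J(x',Fz)\Big].$$

At a jam both sides are zero. Integrating over $z$, summing over $x$ and using (4),

$$\langle g,\rho\rangle-\int J(x^\circ,z)\,(\bar\varphi*\beta)(z)\,dz=\sum_x\int J(x,z)\,\big(\bar\varphi*D_x(\rho,\beta)\big)(z)\,dz.$$

By (7), the right side is at most $\Delta$ in absolute value. ∎

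To impose margins, we rescale positions so that distance $m$ corresponds to a physical length $L$. The grid step is then $L/m^2$. Let $Q$ be the set of grid points $q$ with $|q|\le2R+L$.

Say that $q$ *passes* for $(x,u)$ if a computed approximation of $d_{x,u}(q)$, accurate to $L/2$, is at least $r-3L/2$. Every point passes for abort. Then

$$d_{x,u}(q)\ge r-L\ \Longrightarrow\ q\text{ passes}\ \Longrightarrow\ d_{x,u}(q)\ge r-2L.\tag{8}$$

**Corollary 1 (Constrained MDPs).** Let rational functions $g_0,\dots,g_I:\mathcal K\to[0,1]$ and bounds $b_1,\dots,b_I$ be given. Suppose some $r$-clear policy satisfies $\mathbb E\sum_tg_i\le b_i$ for all $i\ge1$, and let $b_0$ be the infimum of $\mathbb E\sum_tg_0$ over such policies. One linear program, of size polynomial in the input length, $R/r$ and $\log(1/\delta)$, yields an admissible policy with $\mathbb E\sum_tg_i\le b_i+\delta$ for all $i\ge0$.

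*Proof.* Take $\ell=k$, $L=r/6$ and $\Gamma_0=\mathcal N(p_0)$. Let $\Gamma(x,u)$ consist of the passing points of $Q$. Since $|Q|=O((m^2R/r)^k)$, we have $\Delta\le\delta$ for some $m$ with $m^2=O(\log(n_0HR/(r\delta)))$, where $n_0$ is the input length.

Minimize $\langle g_0,\rho\rangle$ over the polytope subject to $\langle g_i,\rho\rangle\le b_i$ for $i\ge1$. By (8) and Theorem 1(a), the optimum is at most $b_0$. Under the tracking policy, the true position stays within $2L$ of the virtual one. Each ordinary action is therefore applied within $3L$ of a passing point, where its margin is at least $r-5L>0$. Theorem 1(b) gives the bounds. ∎

Taking $g_i$ to be the indicator of abort imposes a chance constraint on the whole mission.

## VI. Solution Algorithm

Adding the running cost as one more coordinate would blur it by a polynomial fraction of an exponentially large range. To obtain (3), we refine this coordinate in stages, and only near the points where the current estimate of the value jumps.

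Set

$$Y=B+\Big\lceil\frac{8\overline KH}{\delta}\Big\rceil,\quad N=\lfloor\log_22Y\rfloor+1,\quad\eta=\frac{\varepsilon}{2N+2},\quad\delta'=\frac{\delta}{8N+8},\quad L=\frac r{4N+4}.$$

For $0\le j\le N$, set

$$\sigma_j=\frac{2Y}{2^j},\qquad r_j=(4N-4j+1)L,\qquad\Phi_j(a)=(1+\eta)^{j+1}\Big(a+\frac\delta8+(j+1)\delta'\Big).$$

One integer $m$, chosen in the proof of Theorem 2, is used at all stages. Together with $L$ it determines $Q$.

Let $\Lambda$ consist of $1$ and all numbers $\delta'(1+\eta)^i<1$ with $i\ge0$. For $a\ge0$, let $\mathrm{up}(a)$ be the least element of $\Lambda$ that is at least $\min(1,a+\delta')$. Then $\mathrm{up}(a)\le(1+\eta)(a+\delta')$, so

$$\mathrm{up}(\Phi_j(a))\le\Phi_{j+1}(a).\tag{9}$$

A *table of stage $j$* assigns to each $x\in X$ and $q\in Q$ a nondecreasing step function $W_j(x,q,\cdot):\mathbb R\to\Lambda$, with a controller for each entry. At the absorbing mode, $W_j(x_M,q,y)=\mathrm{up}(f(y))$. Two properties are required.

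- **Attainment.** If $|p-q|\le r_j$ and $y'\le y$, the controller of $(x,q,y)$ is admissible from $(x,p)$ and satisfies $\mathbb Ef(y'+C)\le W_j(x,q,y)$.
- **Accuracy.** If $p\in\mathcal P$ and $|p-q|\le L$, then $W_j(x,q,y)\le\Phi_j(V(x,p,y+\sigma_j))$.

*Initial table.* For $x\ne x_M$, let $W_0(x,q,y)$ equal $\mathrm{up}(f(-B))$ if $y\le-Y$, and $\mathrm{up}(f(B))$ otherwise. Aborting at once gives attainment. Always $V\ge f(-B)$. Since $\mathbb E|C|\le\overline KH$, Markov's inequality gives $V(x,p,y)\ge f(B)-\delta/8$ for $y\ge Y$. These two bounds give accuracy.

*Refinement.* Suppose $W_j$ is given, with $j<N$. Let $\mathcal B$ be the set of all jump points of the functions $W_j(x,q,\cdot)$ with $x\ne x_M$. Define

$$h=\frac{\sigma_j}{10},\qquad A=\mathcal B+[0,\sigma_j],\qquad S=h\mathbb Z\cap(A+[4h,5h]),$$

$$A^+=S\cup A\cup\bigcup_{(x,u)\in\mathcal K}\big(A+c(x,u)\big).$$

Build an auxiliary system with position $(p,y)$, on which an outcome acts by $(p,y)\mapsto(Fp,\ y+c(x,u))$. Every mode, including $x_M$, receives an action $\mathrm{stop}_w$ for each $w\in\Lambda$. These actions lead to a new absorbing mode. Put $g(x,\mathrm{stop}_w)=w$, and $g=0$ on the original actions. By (2), the expected duration is at most $H$.

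We apply Section V with $\ell=k+1$ in the coordinates $z=(mp/L,\ my/h)$, in which all outcomes are isometries. Two points within distance $m$ differ by at most $L$ in $p$ and by at most $h$ in $y$. Let $\Theta$ be the set of nodes $(q,t)$ with $q\in Q$ and $t$ within $h$ of $A^+$. For each $x^\circ\ne x_M$, $q^\circ\in Q$ and $t^\circ\in S$, take

$$\begin{aligned}
\Gamma_0&=\{\text{nodes }(q,t):|q-q^\circ|\le2L,\ |t-t^\circ|\le h\},\\
\Gamma(x,u)&=\{(q,t)\in\Theta:q\text{ passes for }(x,u)\},\\
\Gamma(x,\mathrm{stop}_w)&=\{(q,t)\in\Theta:W_j(x,q,t-h)\le w\}.
\end{aligned}$$

Let $\lambda(x^\circ,q^\circ,t^\circ)$ be the minimum of $\langle g,\rho\rangle$ over the resulting polytope. For $x\ne x_M$, set

$$W_{j+1}(x,q,y)=\min\Big\{W_j(x,q,y),\ \min_{t^\circ\in S,\ t^\circ\ge y+4h}\mathrm{up}\big(\lambda(x,q,t^\circ)\big)\Big\}.\tag{10}$$

**Lemma 2 (Refinement step).** All these programs are feasible. If each has $\Delta\le\delta'$, then $W_{j+1}$ is a table of stage $j+1$.

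*Proof.* The function (10) is nondecreasing in $y$ and takes values in $\Lambda$.

*Accuracy.* We first claim that, for $p\in\mathcal P$ and $|p-q|\le L$,

$$W_j(x,q,y)\le\Phi_j(V(x,p,y))\qquad\text{if }x=x_M\text{ or }y\notin A.\tag{11}$$

For $x=x_M$ this follows from the definition. Otherwise $[y-\sigma_j,y]$ contains no jump point. Then $W_j(x,q,y)=W_j(x,q,y-\sigma_j)$, and accuracy at stage $j$ applies.

Fix a program, a point $p^\circ\in\mathcal P$ within $L$ of $q^\circ$, and an $r$-clear policy $\pi$ from $(x^\circ,p^\circ)$. Such a point exists by the definition of $Q$, and aborting is such a policy. Run $\pi$ in the auxiliary system from $(p^\circ,t^\circ)$ until the first time that $x=x_M$ or $y\notin A$. At that time apply $\mathrm{stop}_w$, where

$$w=\max\{W_j(x,q,y):q\in Q,\ |q-p|\le L\}.$$

This policy meets the hypothesis of Theorem 1(a). The nodes near its start lie in $\Gamma_0$. It always has $p\in\mathcal P$ and $y\in A^+$, so all nearby nodes lie in $\Theta$. When it applies an original action, those nodes pass by (8). When it stops, they satisfy $t-h\le y$, and hence $W_j(x,q,t-h)\le w$.

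By (11), $w\le\Phi_j(V(x,p,y))$ at the stopping time. The continuation of $\pi$ is $r$-clear, so the expectation of $V$ at that time is at most $\mathbb E^\pi f(t^\circ+C)$. The map $\Phi_j$ is affine and increasing. Taking the infimum over $\pi$ gives

$$\lambda(x^\circ,q^\circ,t^\circ)\le\Phi_j(V(x^\circ,p^\circ,t^\circ)).\tag{12}$$

If $y\in A$, some $t^\circ\in S$ satisfies $y+4h\le t^\circ\le y+5h=y+\sigma_{j+1}$. Accuracy at stage $j+1$ then follows from (9), (10) and (12). If $y\notin A$ or $x=x_M$, it follows from (11).

*Attainment.* Entries inherited from $W_j$ keep their controllers, since $r_{j+1}<r_j$. For an entry that comes from $(x^\circ,q^\circ,t^\circ)$, run the tracking policy of an optimal solution.

Suppose the true position and running cost start with $|p-q^\circ|\le r_{j+1}$ and $y\le t^\circ-4h$. The virtual ones start with $|\tilde p-q^\circ|\le3L$ and $\tilde y\ge t^\circ-2h$. At all times, therefore,

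$$|p-\tilde p|\le r_{j+1}+3L,\qquad y\le\tilde y-2h.$$

Whenever the policy chooses an action without jamming, the set $\Gamma$ of that action contains a node $(q,t)$ with $|q-\tilde p|\le L$ and $|t-\tilde y|\le h$. For this node,

$$|p-q|\le r_j,\qquad y\le t-h.\tag{13}$$

For an original action, (8) and (13) show that the true margin is at least $r-2L-r_0=L>0$. For $\mathrm{stop}_w$, hand control to the stage $j$ controller of $(x,q,t-h)$. By (13), that controller is admissible and has expected penalty at most $W_j(x,q,t-h)\le w$. At a jam, abort unless the mission has already ended; the penalty is at most $1$.

By Theorem 1(b), the expected penalty is at most $\min(1,\lambda+\delta')\le\mathrm{up}(\lambda)$. ∎

**Theorem 2 (Main result).** For every fixed $k$, under Assumptions 1 and 2, the risk averse total cost planning problem can be solved deterministically in time polynomial in the input length, $R/r$, $1/\varepsilon$ and $\log(1/\delta)$.

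*Proof.* The numbers $N$ and $|\Lambda|=O(\eta^{-1}\log(1/\delta'))$ are polynomially bounded. At every stage,

$$|Q|=O\big((m^2NR/r)^k\big),\quad|\mathcal B|\le n|Q||\Lambda|,\quad|S|\le12|\mathcal B|,\quad|\Theta|=O\big(m^2|Q||\mathcal B||\mathcal K|\big).$$

Thus $|Z|\le Pm^{4k+2}$, where $P$ is an explicit polynomial in the stated parameters that depends on neither $m$ nor $j$. Since $\theta=4^{k+2}2^{-m^2}$, we can fix $m$ in advance, with $m^2=O(\log(nPH/\delta'))$, so that $\Delta\le\delta'$ in every program.

All table values lie in $\Lambda$. All jump points lie in $[-Y,4Y]$ and have denominators dividing $10\cdot2^N$. So there are polynomially many linear programs, each of polynomial bit length. Each is solvable in polynomial time [22].

Choose $q\in Q$ with $|q-p_0|\le L=r_N$. Put $\hat V=W_N(x_0,q,\cdot)$, and let $\pi_y$ be the associated controllers. Attainment gives the left inequality of (3).

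For the right inequality, note that $\sigma_N<1$ and that costs are integers. Hence $V(x_0,p_0,y+\sigma_N)=V(x_0,p_0,y)$ for integer $y$. Accuracy then gives the claim, because

$$\Phi_N(a)\le e^{\varepsilon/2}(a+\delta/4)\le(1+\varepsilon)a+\delta.\qquad∎$$

**Corollary 2 (Deadlines and AVaR).** Within the same polynomial bound, with $\tau$ part of the input, one can compute admissible policies with the following guarantees against every $r$-clear policy $\pi$.

(a) For all integer deadlines $T$ at once, policies $\hat\pi_T$ with
$$\Pr\nolimits^{\hat\pi_T}[C>T]\le(1+\varepsilon)\Pr\nolimits^\pi[C>T]+\delta.$$

(b) A policy $\hat\pi$ with
$$\mathrm{AVaR}^{\hat\pi}_\tau(C)\le\mathrm{AVaR}^\pi_\tau(C)+\varepsilon\big(\mathrm{AVaR}^\pi_\tau(C)-\mathrm{VaR}^\pi_\tau(C)\big)+\delta.$$

(c) If all costs are positive, a policy $\hat\pi$ with $\mathrm{AVaR}^{\hat\pi}_\tau(C)\le(1+\varepsilon)\mathrm{AVaR}^\pi_\tau(C)$. This part does not need Assumption 1.

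*Proof.* (a) Take $f(y)=\mathbf 1[y\ge1]$ and $\hat\pi_T=\pi_{-T}$.

(b) By Markov's inequality, every policy has $|\mathrm{VaR}_\tau(C)|\le s_0$, where $s_0=\lceil\overline KH/\min(\tau,1-\tau)\rceil$. Applying (2) at each time gives $\mathbb E\sum_{t<t^*}(t^*-t)\le H^2$. Hence $\mathbb EC^2\le2\overline K^2H^2$. Take

$$B=s_0+\Big\lceil\frac{4\overline K^2H^2}{(1-\tau)\delta}\Big\rceil,\qquad f(y)=\frac{\min(y^+,B)}B.$$

For integers $|s|\le s_0$,

$$0\le(C-s)^+-Bf(C-s)=(C-s-B)^+\le\frac{C^2}{B-s_0}.$$

The expectation of the last term is at most $(1-\tau)\delta/2$.

Apply Theorem 2 with additive tolerance $(1-\tau)\delta/(2B)$. Let $\hat s$ minimize $s+B\hat V(-s)/(1-\tau)$ over integers $|s|\le s_0$. It suffices to try the least such integer on each step of $\hat V(-\,\cdot)$. Put $\hat\pi=\pi_{-\hat s}$. For the integer $s=\mathrm{VaR}^\pi_\tau(C)$, (1) and (3) give

$$\mathrm{AVaR}^{\hat\pi}_\tau(C)\le\hat s+\frac{B\hat V(-\hat s)}{1-\tau}+\frac\delta2\le s+(1+\varepsilon)\frac{\mathbb E^\pi(C-s)^+}{1-\tau}+\delta.$$

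This is the stated bound.

(c) Aborting at once costs at most $\overline K$. We therefore need only compare with policies for which $\mathbb Et^*\le\mathbb EC\le\mathrm{AVaR}_\tau(C)\le\overline K$. Add breakdowns at rate $\chi=\varepsilon(1-\tau)/\overline K^2$. For such a policy, a breakdown has probability at most $\chi\overline K$ and raises the cost by at most $\overline K$. By (1), its AVaR rises by at most $\varepsilon$.

Apply (b) to the new model with $\delta=\varepsilon$. Since $C\ge1$, the resulting policy has AVaR at most

$$(1+\varepsilon)\big(\mathrm{AVaR}^\pi_\tau(C)+\varepsilon\big)+\varepsilon\le(1+4\varepsilon)\,\mathrm{AVaR}^\pi_\tau(C).$$

Replace $\varepsilon$ by $\varepsilon/4$. ∎

## VII. Examples and Limits

Consider a robot in the square $[-b,b]^2$ with polygonal obstacles. Each command produces a random rigid motion in the robot's own frame, drawn from a finite list, with translation at most $b$. Heading errors then affect all later displacements.

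To fit this into Section III, let $p=(p^0,p^1,p^2)\in\mathbb R^6$ hold the coordinates, in the robot's frame, of the landmarks $(0,0)$, $(b,0)$ and $(0,b)$. A motion of the robot applies its inverse to all three landmarks, which is an isometry of $\mathbb R^6$. In the robot's frame, a map point $(a_1,a_2)$ is at

$$p^0+\frac{a_1}b(p^1-p^0)+\frac{a_2}b(p^2-p^0).$$

This expression is 5-Lipschitz in $p$ on all of $\mathbb R^6$. Take $R=5b$. Let the margin of a command be one fifth of the distance from the obstacles to a polygon containing the area the command may sweep, capped by $R-|p|$. Admissible policies are then free of collisions. For $r\le b$, policies that stay in the square with physical clearance $5r$ are $r$-clear. A goal region is encoded by a finishing action that treats the rest of the map as an obstacle.

Four landmarks handle rigid bodies in space. A battery or buffer adds one translated coordinate, with the distance to its limits as margin. Corollary 2 thus solves a geometric version of the rapid deployment problem of [1], even when steps are exponentially short and missions exponentially long.

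The next result shows why the restrictions of Theorem 2 are needed.

**Proposition 2 (Necessity of the restrictions).** Already for $\varepsilon=1$ and $\delta=1/2$, the planning problem is NP-hard in each of these cases:

1. $k=1$ and $R/r$ is unrestricted;
2. $R/r$ is polynomially bounded and $k$ is part of the input;
3. $k=1$, $R/r=4$, and the map $p\mapsto2p$ is allowed as an outcome.

*Proof.* Given $a_1,\dots,a_I,b\in\mathbb N^k$, consider whether some subset of the $a_i$ sums to $b$. This is NP-hard for $k=1$ (Subset Sum), and for $0/1$ vectors with $b$ all ones (Exact Cover) [23].

Put $R=1+\|b\|_1+\sum_i\|a_i\|_1$ and $r=1/2$, and start at $0$. In mode $i$ the controller translates by $a_i$ or stays in place, with margin $R-|p|$, and proceeds to mode $i+1$. The last mode has a finishing action with margin $1/2-|p-b|$. Abort costs $1$, all other actions cost $0$, and $f(y)=\mathbf 1[y\ge1]$.

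If a suitable subset exists, then $V(x_0,p_0,0)=0$ and $\hat V(0)\le1/2$. Otherwise every admissible policy aborts, so $\hat V(0)\ge1$. This proves cases 1 and 2.

For case 3, choose the least $j$ with $2^j\ge R$. Start at $-b/2^j$, use the translations $a_i/2^j$, and then apply $j$ doublings. Give all these actions margin $2-|p|$, and give the finishing action margin $1/2-|p|$. The same argument applies with workspace radius $2$. ∎

## VIII. Conclusions

Risk averse total cost planning with a fixed number of coordinates moved by random isometries can be approximated in polynomial time. The grid is set by the clearance and by logarithms of the mission length and cost range. The reason is that a Gaussian can be represented on a coarse grid with exponentially small error, and Gaussian smoothing commutes with every rigid motion.

The result is a complexity bound. The exponents in Theorem 2 are large, and the algorithm has not been implemented; the single program of Corollary 1 is the natural place to start. It remains open whether a similar guarantee holds for all nonexpansive affine dynamics, or when an adversary chooses among several transition laws.
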